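# A MINIMAX THEOREM AND APPROACHABILITY CRITERIA FOR PAYOFFS WITHOUT EXPECTATIONS

Claude

*Autonomous unpublished manuscript*

**Summary.** For a repeated matrix game whose entries are arbitrary distributions on the line, we give a necessary and sufficient condition for one player to be able to drive the total payoff to $+\infty$. No moment or regularity assumption is made. The condition extends the Kesten–Erickson test from random walks to games, and it determines the approachable half-spaces in every dimension. When the relevant tails are either integrable or of power order with exponent in $(0,1)$, we also determine the approachable polyhedra and the approachable bounded sets.

## 1. Introduction

Consider an $r\times s$ array $M$ of probability distributions $M(i,j)$ on $\mathbb R^k$. At stage $n$, players I and II simultaneously choose mixed moves $p_n\in P$ and $q_n\in Q$, where $P$ and $Q$ are the simplices over the rows and the columns. A row $i$ and a column $j$ are drawn from these moves, and a payoff $Y_n$ is drawn from $M(i,j)$. As in Hou [8], the triple $(p_n,q_n,Y_n)$ then becomes public. A strategy is a Borel rule for choosing the next move from the past. A set $S$ is *approachable* if I has a strategy under which the distance from $\bar Y_n=(Y_1+\cdots+Y_n)/n$ to $S$ tends to $0$ a.s., whatever II does.

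Blackwell [2] asked how far a player can control $\bar Y_n$, and settled the question for convex sets and bounded payoffs. Hou [8] settled it for all sets, assuming a moment of order $\alpha>1$, and deduced that only the means of the $M(i,j)$ matter. Spinat [16] later obtained the characterization independently. We ask what takes the place of the means when they do not exist.

Three natural answers are wrong. One cannot truncate the payoffs and pass to the limit. One cannot test each constant move of II separately. And for a convex target, one cannot test each half-space containing it separately. Section 6 has an example of each failure.

Section 2 contains three lemmas on ruin. Section 3 contains the main result, an exact test for real payoffs with arbitrary distributions (Theorem 1). It yields a minimax theorem for $\liminf\bar Y_n$, with optimal strategies for both players (Theorem 2). Sections 4 and 5 treat polyhedra (Theorem 3) and bounded sets of any shape (Theorem 4). These two theorems assume that each nonintegrable tail involved is comparable to $x^{-\alpha}$ for some $\alpha\in(0,1)$. For arbitrary distributions we have no criterion for sets other than half-spaces.

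The closest earlier results concern a single distribution. If $E|X|=\infty$, Kesten [9] showed that the averages of independent copies of $X$ tend to $+\infty$, tend to $-\infty$, or oscillate between the two. Erickson [6] showed that the first case occurs exactly when

$$\int_{(0,\infty)} \frac{x}{E\min(X^+,x)}\,\Pr(X^-\in dx)<\infty. \tag{1.1}$$

Durrett, Kesten and Lawler [5] found that switching among finitely many distributions of mean zero can send the sum to $+\infty$. Kesten and Lawler [10] gave a necessary condition for this when two distributions are used in a predetermined order. The case $s=1$ of Theorem 1 is a necessary and sufficient condition for adaptive, randomized switching.

Lyapunov functions give sufficient conditions for adapted processes with heavy tails [12]. Determinacy theorems such as [11] give the existence of values, but no test in terms of the distributions. Our proofs borrow the Lyapunov method, the games of survival of Milnor and Shapley [14], and the device of touching a value function by a test function from the theory of viscosity solutions [4].

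## 2. The probability of ruin

Let $X_n\in\mathbb R^d$ be a fixed affine function of $Y_n$. We speak of *the game $X$* and put $T_n=X_1+\cdots+X_n$. Coordinates are written as superscripts, $O$ is the closed positive orthant, and $\mathbf 1=(1,\dots,1)$.

We write $E_{pq}$ for the expectation in one stage played with the moves $p,q$. For bounded Borel $\phi$, put

$$\operatorname{val}[\phi(X)]=\max_p\min_qE_{pq}\phi(X)=\min_q\max_pE_{pq}\phi(X).$$

Optimal moves are always selected as Borel functions of the matrix.

**DEFINITION 1.** Player I *wins* $X$ if he has a strategy under which $\min_lT_n^l\to+\infty$ a.s. against every strategy of II. The game is *survivable* if for every $\eta>0$ there are $t\ge0$ and a strategy of I such that, against every strategy of II,

$$\Pr(t\mathbf 1+T_n\in O\text{ for all }n)\ge1-\eta .$$

For $b>0$ and $0<\beta<1$, let $G_{b,\beta}$ be the bounded solution of

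$$G(z)=\max\{1_{b\mathbf 1+O}(z),\ \beta\,1_O(z)\operatorname{val}[G(z+X)]\}. \tag{2.1}$$

The right side is a contraction, so $G_{b,\beta}$ is the uniform limit of the iterates from $0$. Hence it takes values in $[0,1]$, and it is nondecreasing and upper semicontinuous in $z$. It increases with $\beta$ and decreases with $b$.

The limit $G_b=\lim_{\beta\uparrow1}G_{b,\beta}$ satisfies (2.1) with $\beta=1$. Put

$$W=1-\lim_{b\to\infty}G_b .$$

**LEMMA 1.** *If $W(t\mathbf 1)$ does not tend to $0$ as $t\to\infty$, then II has a strategy under which the event $\min_lT_n^l\to+\infty$ has probability $0$ against every strategy of I.*

**PROOF.** By monotonicity, $W>\eta$ everywhere for some $\eta>0$. Player II plays in rounds. At the start of a round he takes a positive integer $t$ exceeding all coordinates of the current sum, and an integer $b>t$ with $G_b(t\mathbf 1)\le1-\eta$. Let $Z$ be $t\mathbf 1$ plus the payoffs of the round so far. He plays optimally in $\operatorname{val}[G_b(Z+X)]$ until $Z$ leaves $O$ or enters $b\mathbf 1+O$.

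During the round $G_b(Z)$ is a supermartingale, so $b\mathbf 1+O$ is entered with conditional probability at most $1-\eta$. Therefore, almost surely, either some round never ends or infinitely many rounds end outside $O$. In the first case $\min_lT_n^l$ is bounded above. In the second it is negative infinitely often. ∎

**LEMMA 2.** *Let $\tilde W=1-G_{b,\beta}$ and let $U$ be a bounded Borel function on $O$. Suppose that $\tilde W+U$ attains its minimum over $O$ at a point $z\notin b\mathbf 1+O$ with $\tilde W(z)\le\frac12$. Put*

$$D(y)=U(z+y)-U(z)\ \text{ if } z+y\in O,\qquad D(y)=-\tfrac12\ \text{ otherwise}.$$

*Then $\operatorname{val}[D(X)]>0$.*

**PROOF.** With $G=G_{b,\beta}$, the hypotheses give $G(z+y)-G(z)\le D(y)$ for all $y$. By (2.1), $\operatorname{val}[G(z+X)]=G(z)/\beta>G(z)$. ∎

**LEMMA 3.** *Let $c_\nu\uparrow v\le+\infty$, and suppose that each game $X-c_\nu\mathbf 1$ is survivable. Then I can ensure that $\liminf T_n^l/n\ge v$ a.s. for every $l$.*

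**PROOF.** Choose a capital $t_\nu$ and a strategy that survives the $\nu$th game with probability at least $1-2^{-\nu}$. Choose $0=n_1<n_2<\cdots$ with $(t_1+\cdots+t_\nu)/n_\nu\to0$. Use the $\nu$th strategy, started afresh, in the stages $n_\nu<n\le n_{\nu+1}$. By the Borel–Cantelli lemma, a.s. for all large $\nu$,

$$T_n^l-T_{n_\nu}^l\ge c_\nu(n-n_\nu)-t_\nu\qquad(n_\nu<n\le n_{\nu+1}).$$

Add these inequalities over the blocks and divide by $n$. ∎

## 3. Necessary and sufficient condition for half-spaces

In this section $d=1$ and the distributions are arbitrary. Let

$$h(t)=1-e^{-\max(t,-1)}.$$

For $m=1,2,\dots$ define three bilinear functions of $(p,q)$:

$$a_m=10\,E_{pq}h(X/2^m),\qquad u_m=\Pr\nolimits_{pq}(X>2^m),\qquad \ell_m=\Pr\nolimits_{pq}(X<-2^m). \tag{3.1}$$

For a player with a fortune of order $2^m$, $a_m$ measures the rate of progress, and $\ell_m$ the risk of a ruinous loss. For $\nu>m$, $u_\nu$ is his chance of leaping over the level $2^\nu$.

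**DEFINITION 2.** The move $p$ is a *sound reply* to $q$ at level $m$ if $a_m>u_{m+1}$. For each $K$, the *costs* $w_K^K,w_{K-1}^K,\dots,w_1^K$ are defined in this order by

$$w_m^K=\sup_{q}\ \inf_{p\text{ sound}}\ \frac{\big(\ell_m-\sum_{m<\nu\le K}w_\nu^Ku_\nu\big)^+}{a_m}. \tag{3.2}$$

An empty infimum is $+\infty$. Once a cost is infinite, so are all the remaining ones.

**THEOREM 1.** *For any matrix of distributions on the line, the following are equivalent.*

(a) *Player I wins $X$.*

(b) *There are $w_\nu>0$ with $\sum w_\nu<\infty$ such that, for all large $m$, every $q$ has a sound reply at level $m$ satisfying*

$$\ell_m\le w_ma_m+\sum_{\nu>m}w_\nu u_\nu. \tag{3.3}$$

(c) *For some $m_0$, $\ \sup_K\sum_{m=m_0}^Kw_m^K<\infty$.*

*If these conditions hold, $X$ is survivable. If they fail, II has a strategy under which $T_n\to+\infty$ has probability $0$ against every strategy of I.*

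**PROOF OF NECESSITY OF (b).** We show that $W(t)\to0$ implies (b). By Lemma 1, this proves that (a) implies (b), and it supplies II's strategy when (b) fails.

Put

$$\Delta_\nu=W(2^\nu)-W(2^{\nu+1}),\qquad \lambda_m=5(\Delta_{m-1}+\Delta_m+\Delta_{m+1}+2^{-m}).$$

Both sequences are nonnegative and summable. Let $x=2^m$, where $m$ is so large that $\lambda_m\le\frac18$ and $W(x/2)\le\frac1{240}$.

Choose $b>x$ and $\beta$ so that $\tilde W=1-G_{b,\beta}$ is within $2^{-m-1}$ of $W$ at every point $2^\nu$ with $\nu\ge m-1$. This is possible because both functions are nonnegative and nonincreasing and $W\to0$, so that only finitely many points need to be controlled.

Fix $\lambda\in[\lambda_m,\frac18]$ and put

$$U(z)=\lambda\big(1-e^{-\min(z/x,1)}\big)+\sum_{\nu\ge m+2}\Delta_\nu1\{z>2^\nu\}.$$

If $2^\nu<z\le2^{\nu+1}$ with $\nu\ge m$, then

$$\tilde W(z)\ge\tilde W(x/2)-(\Delta_{m-1}+\cdots+\Delta_\nu)-2^{-m}.$$

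Since $e^{-1/2}-e^{-1}>\frac15$, it follows that for every $z>x$,

$$(\tilde W+U)(z)\ge\tilde W(x/2)-\lambda_m/5+\lambda(1-e^{-1})>(\tilde W+U)(x/2).$$

The lower semicontinuous function $\tilde W+U$ therefore attains its minimum over $[0,\infty)$ at some $z\in[0,x]$. At this point $\tilde W(z)\le\tilde W(x/2)+\lambda\le\frac12$, so Lemma 2 applies.

Let

$$\kappa=e^{-z/x},\qquad h_0(t)=h(\min(t,1)),\qquad F(y)=\sum_{\nu>m}\Delta_{\nu+1}1\{y>2^\nu\}.$$

The function $D$ of Lemma 2 satisfies

$$D(y)\le\lambda\kappa\,h_0(y/x)+F(y)-\tfrac14\,1\{y<-x\}. \tag{3.4}$$

For $y\ge-z$ this follows from the definition of $U$, because $z+y>2^{\nu+1}$ implies $y>2^\nu$ when $\nu>m$. For $y<-z$ it follows from $\lambda(e-1)<\frac14$.

We have $1\le1/\kappa<3$. Also $h(t)-h_0(t)\ge\frac15\,1\{t>2\}$, so that $E_{pq}h_0(X/x)\le(a_m-2u_{m+1})/10$. Fix $q$ and multiply (3.4) by $4/\kappa$. By Lemma 2, for every $\lambda\in[\lambda_m,\frac18]$ there is a $p$ with

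$$\tfrac25\lambda\,(a_m-2u_{m+1})+12\,E_{pq}F(X)-\ell_m>0. \tag{3.5}$$

Consider the two linear functions of $p$

$$A=a_m-u_{m+1},\qquad B=\tfrac25\lambda_mA+12\,E_{pq}F(X)-\ell_m .$$

By (3.5), whenever $0\le\theta\le\frac25(\frac18-\lambda_m)$, some $p$ makes $B+\theta A$ positive. Moreover,

$$12\,E_{pq}F(X)\le12\,W(x)u_{m+1}\le u_{m+1}/20 .$$

So the $p$ that satisfies (3.5) for $\lambda=\frac18$ has $A/20>\ell_m\ge0$. This $p$ makes $A$ positive, and it makes $B+\theta A$ positive for all larger $\theta$.

Thus each convex combination of $A$ and $B$ is positive somewhere on $P$. By the minimax theorem, a single $p$ makes both positive. It is a sound reply to $q$, and it satisfies (3.3) with $w_\nu=3\lambda_\nu$. ∎

**PROOF OF SUFFICIENCY OF (b).** For $z>0$ put

$$V(z)=2000\sum_\nu w_\nu\frac{2^\nu}{2^\nu+z},\qquad g=-V'. \tag{3.6}$$

Then $V$ decreases to $0$, and $0\le-g'(z)/g(z)\le2/z$.

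Let $x=2^m$ and $5x\le z<10x$. The function $g(z+t)e^{t/(2x)}$ is nondecreasing for $t\ge-x$. Hence $g(z+t)-g(z)e^{-t/x}$ has the sign of $t$ there, and it is at least $g(z+t)/3$ for $t\ge x$. Keeping a single term of the series for $g$, we also have

$$xg(z)\ge\frac{2000}{121}w_m>16w_m,\qquad \int_{2^{\nu-1}}^{2^\nu}g(z+t)\,dt\ge\frac{2000}{98}w_\nu>3w_\nu\quad(\nu>m).$$

Integration from $0$ to $y$ now gives

$$V(z)-V(z+y)\ge xg(z)\,h(y/x)+\sum_{\nu>m}w_\nu1\{y>2^\nu\}\qquad(y\ge-x).$$

Let $D_z(y)$ be $V(z)-V(z+y)$ for $y\ge-x$, and $V(z)-1$ for $y<-x$. With $\lambda=xg(z)/10$, we obtain

$$E_{pq}D_z(X)\ge\lambda a_m+\sum_{\nu>m}w_\nu u_\nu-\ell_m. \tag{3.7}$$

Choose $m_0$ so that (b) applies for $m\ge m_0$ and so that $V(z_*)\le1$, where $z_*=5\cdot2^{m_0}$. For $m\ge m_0$ and $\lambda>w_m$, every $q$ has a reply that makes the right side of (3.7) positive. That matrix game therefore has a positive value, which is continuous in $\lambda$. As $z$ ranges over $[5x,10x)$, $\lambda$ stays in a compact subset of $(w_m,\infty)$. Hence there is $\gamma_m>0$ such that

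$$\operatorname{val}[D_z(X)]\ge\gamma_m\qquad(5\cdot2^m\le z<10\cdot2^m). \tag{3.8}$$

Let I start with a notional capital $z_0\ge z_*$, put $Z_n=z_0+T_n$, and play optimally in (3.8) with $z=Z_n$. Say that the attempt *fails* when a payoff falls below the current $-x$, or when $Z_n$ falls below $z_*$.

Consider $V(Z_n)$, stopped at failure and replaced by $1$ after a failure of the first kind. This is a nonnegative supermartingale, and it is at least $V(z_*)$ after failure. So failure has probability at most $V(z_0)/V(z_*)$. Letting $z_0\to\infty$ shows that $X$ is survivable.

By (3.8), the expected number of stages before failure with $5\cdot2^m\le Z_n<10\cdot2^m$ is at most $V(z_0)/\gamma_m$. Thus $Z_n\to\infty$ a.s. on the event of no failure. Take $z_0$ with $V(z_0)\le V(z_*)/2$, and begin a new attempt after each failure. Almost surely some attempt never fails. This proves (a). ∎

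**PROOF THAT (b) AND (c) ARE EQUIVALENT.** For a nonnegative summable sequence $w$ with tails $R_m=\sum_{\nu\ge m}w_\nu$, summation by parts gives

$$R_{m+1}+\frac{\ell_m-\sum_{\nu>m}w_\nu u_\nu}{a_m}
=\frac{\ell_m+(a_m-u_{m+1})R_{m+1}+\sum_{\nu>m}(u_\nu-u_{\nu+1})R_{\nu+1}}{a_m}.$$

For a sound reply the right side is nondecreasing in every $R_\nu$. Under (3.3) it is at most $R_m$. So if (b) holds from $m_0$ on, backward induction gives $\sum_{\nu=m}^Kw_\nu^K\le R_m$ for $m_0\le m\le K$. This is (c).

Conversely, assume (c). Along some sequence of values of $K$, each $w_\nu^K$ with $\nu\ge m_0$ converges to a limit $w_\nu$, and $\sum w_\nu<\infty$. Fix $m\ge m_0$. For each entry of $M$,

$$\sum_{m<\nu\le K}w_\nu^Ku_\nu\to\sum_{\nu>m}w_\nu u_\nu ,$$

because $u_\nu\to0$ and the total costs are bounded. Both sums vanish for an entry with $u_{m+1}=0$. Hence, for a suitable large $K$, they differ by at most $2^{-m}u_{m+1}$ at every $(p,q)$, and $w_m^K\le w_m+2^{-m}$.

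By (3.2), every $q$ then has a sound reply with

$$\ell_m\le(w_m+3\cdot2^{-m})a_m+\sum_{\nu>m}w_\nu u_\nu .$$

So (b) holds with the weights $w_\nu+3\cdot2^{-\nu}$. ∎

For regular upper tails the test reduces to a single series.

**COROLLARY 1.** *Let $\rho_m=\sup_q\inf_{p\text{ sound}}\ell_m/a_m$. If $\sum_{m\ge m_0}\rho_m<\infty$ for some $m_0$, then I wins $X$. The converse holds if there are $C,\sigma>0$ such that every entry satisfies $u_\nu\le C2^{-\sigma(\nu-m)}u_m$ for all $\nu\ge m$.*

**PROOF.** For the first assertion take $w_m=\rho_m+2^{-m}$. For the second, (3.3) and soundness give $\rho_m\le w_m+C\sum_{\nu>m}2^{-\sigma(\nu-m-1)}w_\nu$, which is summable. ∎

The hypothesis of the converse covers regularly varying upper tails of negative index, including the Cauchy tail, and also the St. Petersburg distribution. It cannot be dropped. A single distribution with upper tail of order $1/\log x$ and lower tail of order $1/\log^2x$ satisfies (1.1), but has $\rho_m\ge c/m$.

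**COROLLARY 2.** *If each of finitely many distributions on the line generates a random walk that tends to $+\infty$, then the sum tends to $+\infty$ a.s. under every adaptive rule for switching among them.*

**PROOF.** Take one row, with these distributions as columns. Each column alone satisfies (b). Add the weight sequences, and note that soundness and (3.3) are preserved when columns are mixed. ∎

**THEOREM 2.** *For any matrix of distributions on the line, let*

$$v=\sup\{c: X-c\text{ satisfies condition (c) of Theorem 1}\}\in[-\infty,+\infty].$$

*Player I can ensure that $\liminf T_n/n\ge v$ a.s., and player II can ensure that $\liminf T_n/n\le v$ a.s.*

*Consequently, for any $M$ on $\mathbb R^k$ and any $\xi\neq0$, the half-space $\{y:\langle\xi,y\rangle\ge c\}$ is approachable if and only if $c$ is at most the number $v$ of the game $\langle\xi,Y\rangle$.*

**PROOF.** If I wins $X-c$, he wins $X-c'$ for all $c'<c$. So $X-c$ is survivable for every $c<v$. Lemma 3 gives his strategy when $v>-\infty$.

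If $c>v$, Theorem 1 gives II a strategy that ensures $\liminf T_n/n\le c$ a.s. It does so even when started afresh after any finite history. When $v<\infty$, take $c_\nu$ decreasing strictly to $v$. In his $\nu$th phase, II uses the strategy for $c_{\nu+1}$ until the first later stage at which $T_n/n<c_\nu$. Every phase ends a.s. ∎

## 4. Necessary and sufficient condition for polyhedra

Let

$$S=\{y:\langle\xi_l,y\rangle\ge c_l,\ l=1,\dots,d\}$$

be nonempty, and put $X^l=\langle\xi_l,Y\rangle-c_l$. The distance to $S$ is comparable to the largest violation of a constraint [7]. So approaching $S$ means ensuring that $\liminf T_n^l/n\ge0$ for all $l$.

**DEFINITION 3.** A nonnegative random variable $Z$ has a *power tail* of index $\alpha\in(0,1)$ if $x^\alpha\Pr(Z>x)$ is bounded away from $0$ and $\infty$ for $x\ge1$.

Assume that, under each $M(i,j)$, each of the parts $(X^l)^+$ and $(X^l)^-$ is integrable or has a power tail. The indices may all be different, and the dependence among the coordinates is arbitrary. For each entry define:

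- $\mu^l=E(X^l)^+-E(X^l)^-$, with any infinite term replaced by $0$;
- $H^l(x)=x^{-\alpha}$ if $(X^l)^+$ has a power tail of index $\alpha$, and $H^l(x)=0$ otherwise;
- $L^l(x)$ in the same way from $(X^l)^-$.

Extend these bilinearly to $(p,q)$. For $\varepsilon>0$ and levels $x=(x_1,\dots,x_d)$, put

$$B_l=\frac{\mu^l+\varepsilon}{x_l}+H^l(x_l),\qquad L=\sum_lL^l(x_l).$$

**THEOREM 3.** *Under this assumption on the tails, $S$ is approachable if and only if the following holds for every $\varepsilon\in(0,1)$: whenever $\min_lx_l$ is large enough, every $q$ has a reply $p$ with*

$$L+\sum_lB_l^-<\varepsilon\sum_lB_l. \tag{4.1}$$

If all the means exist, this reduces to Blackwell's condition that every $q$ has a reply with expected payoff in $S$. In general the levels $x_l$ must be allowed to have different orders of magnitude (Example 6.4).

**PROOF OF NECESSITY.** Fix $\varepsilon$. Player I wins $\tilde X=X+\frac\varepsilon2\mathbf 1$, so by Lemma 1 the function $W$ of this game satisfies $W(t\mathbf 1)\to0$.

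Write $[y]_\tau$ for $y$ clipped to $[-\tau,\tau]$. A power tail gives $E\min(Z,\tau x)\le C(\tau x)^{1-\alpha}$, and the truncated means of the integrable parts converge. So we can fix $\tau\in(0,1)$ such that, for large $x_l$ and all $p,q$,

$$E_{pq}[\tilde X^l/x_l]_\tau\le B_l. \tag{4.2}$$

We can also fix $\kappa\in(0,1/(8d)]$ such that, for large levels and all $p,q$,

$$\kappa L\le\tfrac14\Pr\nolimits_{pq}(\tilde X^l<-x_l\text{ for some }l). \tag{4.3}$$

Choose $t$ with $W(t\mathbf 1)<\kappa\varepsilon\tau/2$. Let the levels be so large that (4.2) and (4.3) hold and $\sum_l2t/x_l<\varepsilon\tau/2$.

Suppose that some $q$ has no reply satisfying (4.1). We have

$$\varepsilon\sum_lB_l-\sum_lB_l^-=\min_{\lambda\in[\varepsilon,1+\varepsilon]^d}\sum_l\lambda_lB_l .$$

The minimax theorem therefore gives one $\lambda\in[\varepsilon,2]^d$ such that, against this $q$,

$$\sum_l\lambda_lB_l\le L\quad\text{for every }p. \tag{4.4}$$

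Put $U(z)=\kappa\sum_l\lambda_l\min(z^l/x_l,\tau)$. Take $b>\max_lx_l$, and take $\beta$ so that $\tilde W=1-G_{b,\beta}$ satisfies $\tilde W(t\mathbf 1)<\kappa\varepsilon\tau/2$.

The function $\tilde W+U$ is less than $\kappa\varepsilon\tau$ at $t\mathbf 1$. It is at least $\kappa\varepsilon\tau$ wherever some $z^l\ge\tau x_l$. So it attains its minimum over $O$ at a point $z$ with all $z^l<\tau x_l$ and $\tilde W(z)\le\frac12$.

Since $\kappa\sum\lambda_l\le\frac14$, the function $D$ of Lemma 2 satisfies

$$D(y)\le\kappa\sum_l\lambda_l[y^l/x_l]_\tau-\tfrac14\,1\{y^l<-x_l\text{ for some }l\}.$$

By (4.2)–(4.4), $E_{pq}D(\tilde X)\le0$ for every $p$. This contradicts Lemma 2. ∎

**PROOF OF SUFFICIENCY.** Fix $\varepsilon\in(0,1)$. By Lemma 3 it suffices to show that $\tilde X=X+3\varepsilon\mathbf 1$ is survivable. Below, $c,C,C'$ denote positive constants that do not depend on the levels or the moves.

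*A rate in (4.1).* Let $\rho(t)$ be the infimum of the $\eta>0$ with the following property: for all $x$ with $\min x_l\ge t$, every $q$ has a reply with

$$L+\sum_lB_l^-<\eta\sum_lB_l. \tag{4.5}$$

Since $B_l$ increases with $\varepsilon$, the hypothesis gives $\rho(t)\to0$.

The function $\rho$ is first-order definable in the real field with power functions. By Miller [13], every such function is eventually zero or asymptotic to a nonzero multiple of a power of $t$. Hence there is $\sigma>0$ such that the property holds with $\eta=t^{-\sigma}$ for all large $t$.

*The potential.* For an integrable negative part, $\sum_\nu2^\nu\Pr(X^l<-2^{\nu-1})<\infty$. We can therefore choose $w_\nu\ge c/\nu^2$, with $\sum w_\nu\le1$, such that

$$2^\nu\Pr(X^l<-2^{\nu-1})=o(w_\nu)$$

for all the integrable negative parts. Put $V(z)=\sum_\nu w_\nu2^\nu/(2^\nu+z)$ and $g=-V'$. For large $z$,

$$0\le-\frac{g'(z)}{g(z)}\le\frac2z,\qquad \frac{c}{\log^2z}\le zg(z)\le1, \tag{4.6}$$

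$$\Pr\nolimits_{pq}(\tilde X^l<-z/2)\le CL^l(z)+\tfrac\varepsilon2g(z). \tag{4.7}$$

Let $\phi_z(y)=(V(z)-V(z+y))/g(z)$ for $y\ge-z/2$, and $\phi_z(y)=0$ otherwise. By (4.6), $\phi_z(y)\to y$ as $z\to\infty$, $|\phi_z(y)|\le4|y|$, and $\phi_z(y)\ge z/4$ for $y\ge z$.

Split $E\phi_z(\tilde X^l)$ according to the sign of $X^l$. On an integrable side, use dominated convergence. A positive power tail contributes at least $cz^{1-\alpha}$, and a negative one at least $-Cz^{1-\alpha}$. Since $z^{1-\alpha}\to\infty$, these terms absorb additive constants. Thus, for large $z$,

$$E_{pq}\phi_z(\tilde X^l)\ge\mu^l+2\varepsilon+czH^l(z)-CzL^l(z). \tag{4.8}$$

All indices are below $1$, so we can fix $\Lambda\ge1$ with $H^l(z/\Lambda)/\Lambda\le cH^l(z)$.

*The one-stage game.* For a capital $z=(z^1,\dots,z^d)$, put $\Phi(z)=\sum_lV(z^l)$ and $t=\min_lz^l$. Call $y$ *fatal* if $y^l<-z^l/2$ for some $l$. Let $D_z(y)$ be $\Phi(z)-1$ for fatal $y$, and $\Phi(z)-\Phi(z+y)$ otherwise. Then

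$$D_z(y)\ge\sum_lg(z^l)\phi_{z^l}(y^l)-1\{y\text{ fatal}\}.$$

Evaluate $B_l$ and $L$ at $x=z/\Lambda$. By (4.6)–(4.8), for large $t$,

$$E_{pq}D_z(\tilde X)\ge\Lambda^{-1}\sum_lz^lg(z^l)B_l-CL+\tfrac\varepsilon2g(t).$$

Given $q$, choose $p$ satisfying (4.5) with $\eta=(t/\Lambda)^{-\sigma}$. Let $l$ maximize $B_l$. Then $B_l>0$, and

$$E_{pq}D_z(\tilde X)\ge\big(\Lambda^{-1}z^lg(z^l)-C't^{-\sigma}\big)B_l+\tfrac\varepsilon2g(t). \tag{4.9}$$

Let $\alpha_0$ be the least of $1$ and all the indices. If $z^l\le t^{2/\alpha_0}$, the bracket in (4.9) is positive for large $t$, by (4.6). Otherwise $B_l\le C(z^l)^{-\alpha_0}\le Ct^{-2}=o(g(t))$. In both cases (4.9) is nonnegative once $t\ge t_0$, for a suitable $t_0$. Hence $\operatorname{val}[D_z(\tilde X)]\ge0$ whenever $\min z^l\ge t_0$.

Let I play optimally in this game at his current capital. As in Section 3, $\Phi$ yields a nonnegative supermartingale. From the initial capital $z$, the probability of ever meeting a fatal payoff or a coordinate below $t_0$ is at most $\Phi(z)/V(t_0)$. This tends to $0$ as $\min z^l\to\infty$, so $\tilde X$ is survivable. ∎

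## 5. Approachability of bounded sets

We use the following alternative from Hou [8, Theorems 3 and 5 and their proofs]. Take a matrix of vectors, and let $\bar\omega_n$ be the average of the expected payoffs of the first $n$ pairs of moves.

- If $S$ is approachable, I has a rule based only on past moves under which $\operatorname{dist}(\bar\omega_n,S)\to0$, whatever moves II makes.
- Otherwise there are $\sigma>0$ and such a rule for II under which $\operatorname{dist}(\bar\omega_n,S)\ge\sigma$ infinitely often, whatever moves I makes.

**THEOREM 4.** *Suppose that under each $M(i,j)$ the norm $\|Y\|$ is integrable or has a power tail. Let $I_0$ be the set of rows all of whose entries are integrable, and let $\bar M_0$ be the matrix of their means. A bounded set is approachable in $M$ if and only if $I_0\ne\varnothing$ and the set is approachable in $\bar M_0$.*

**PROOF.** Let $Y_n'=Y_n$ if the row drawn at stage $n$ lies in $I_0$, and $Y_n'=0$ otherwise. The conditional laws of the $Y_n'$ are dominated by one finite measure with a finite first moment. Kolmogorov's truncation argument, with the martingale convergence theorem in place of independence, gives

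$$\frac1n\sum_{m\le n}\big(Y_m'-E(Y_m'\mid\text{past})\big)\to0\quad\text{a.s.} \tag{5.1}$$

Together with I's rule for $\bar M_0$, this proves sufficiency.

For necessity, suppose that II always gives each column a probability of at least $\kappa/s$, where $\kappa>0$. For $i\notin I_0$, let $\alpha_i$ be the least index in row $i$. On the event that $\bar Y_n$ is bounded we have $\|Y_n\|=O(n)$. Lévy's conditional Borel–Cantelli lemma then gives, a.s. on this event,

$$\sum_np_n(i)\,n^{-\alpha_i}<\infty\qquad(i\notin I_0). \tag{5.2}$$

This is impossible if $I_0=\varnothing$.

Suppose $I_0\ne\varnothing$. Every entry of a row $i\notin I_0$ has $E\min(\|Y\|/n,1)\le Cn^{-\alpha_i}$. So (5.2) gives $\sum\|Y_n-Y_n'\|/n<\infty$ a.s. on the same event. It also gives $\sum p_n(i)/n<\infty$ for $i\notin I_0$.

Form $p_n'$ from $p_n$ by moving the mass outside $I_0$ to a fixed row of $I_0$. By Kronecker's lemma and (5.1), on this event $\bar Y_n$ differs by $o(1)$ from the average of the expected payoffs of the pairs $(p_m',q_m)$, $m\le n$.

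If $S$ is not approachable in $\bar M_0$, let II apply his rule to the moves $p_n'$. He mixes its output with the uniform move, giving the latter a weight $\kappa$ such that $2\kappa\max\|\bar M_0(i,j)\|<\sigma$. Then a.s. either $\bar Y_n$ is unbounded or $\limsup\operatorname{dist}(\bar Y_n,S)>0$. ∎

## 6. Examples

For $0<\alpha<1$, let $A_\alpha$ denote a variable with $\Pr(A_\alpha>x)=x^{-\alpha}$ for $x\ge1$. When $d=1$, (4.1) is the linear inequality $L<\varepsilon B_1$. By the minimax theorem, the condition of Theorem 3 then asks for one $p$ that satisfies it against every column.

**6.1. Tail indices in place of means.** Suppose that every entry is real and has power tails on both sides, with indices $\alpha_{ij}^+$ and $\alpha_{ij}^-$. Then $v=+\infty$ if there is $\theta\in\mathbb R^r$ with

$$\min_i(\alpha_{ij}^++\theta_i)<\min_i(\alpha_{ij}^-+\theta_i)\quad\text{for every }j, \tag{6.1}$$

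and $v=-\infty$ otherwise.

Indeed, the condition of Theorem 3 is the same for all the games $X-c$. Given (6.1), take $p(i)$ proportional to $x^{-\theta_i}$. Conversely, take $\varepsilon<1/(2r)$ and a $p$ that satisfies (4.1) against every column at some $x>1$. We may assume that all $p(i)>0$. Since $B_1\le2H^1(x)$, the numbers $\theta_i=-\log p(i)/\log x$ satisfy (6.1).

System (6.1) is a potential condition for a mean payoff game; see [1]. In that game, from row $i$ player II chooses a column $j$, then I chooses a new row $i'$ and earns $\alpha_{ij}^--\alpha_{i'j}^+$. Thus $v=+\infty$ exactly when this game of perfect information has a positive value from every row.

**6.2. Truncation gives the wrong value.** Let

$$M=\begin{Vmatrix}A_\alpha&-1\\-A_\alpha&1\end{Vmatrix}.$$

If the payoffs are clipped to $[-x,x]$, the matrix of means has value $0$ for every $x\ge1$. Nevertheless $v=-1$. The first row guarantees $-1$. For $X-c$ with $c>-1$, the first column in (4.1) forces $p(2)\le\varepsilon+o(1)$. The second column then has $B_1<0$ if $\varepsilon$ is small.

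**6.3. Constant moves of II are not enough.** Let

$$M=\begin{Vmatrix}A_{1/10}&-A_{1/5}\\-A_{1/5}&A_{1/2}\end{Vmatrix}.$$

Against any constant $q$, player I can make $\bar Y_n\to+\infty$. By (1.1), the first row does so if $q(1)>0$, and the second row does so if $q(1)=0$.

Yet $v=-\infty$. For any game $X-c$, the second column in (4.1) forces $p(1)=O(x^{-3/10})$. The first column then forces $p(2)=O(x^{-1/5})$, which is impossible for large $x$.

**6.4. Half-spaces are not enough.** For bounded payoffs, a closed convex set is approachable as soon as every half-space containing it is; see [2], [3], [15]. Now take one column and the two rows

$$(A_\alpha,-A_\beta)\qquad\text{and}\qquad(-A_\alpha,A_\beta),$$

with independent coordinates and $\alpha<\beta$.

Every half-plane $\{\langle\xi,y\rangle\ge c\}$ containing the positive quadrant is approachable. By (1.1), the first row serves when the first coordinate of $\xi$ is positive, and the second row serves when it is zero.

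The quadrant itself is not approachable. At levels with $x_1^{-\alpha}=x_2^{-\beta}=\eta$, every $p$ has $L=\eta$ and $B_1+B_2\le3\eta$. So (4.1) fails for $\varepsilon<\frac13$.
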